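# A Short Proof of the Convergence of the Affine-Scaling Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a linear program in $n$ non-negative variables with a finite optimal value and a strictly positive feasible point. Tseng and Luo proved, with no non-degeneracy assumption, that the affine-scaling algorithm converges linearly when each scaled step has length $\beta\in(0,1)$ in a fixed $L_q$-norm. They showed that the limit satisfies complementary slackness to within $O(\beta/(1-\beta))$ and is optimal for small $\beta$. We give a short, self-contained proof of this theorem. Its main step is that, if some feasible $y$ were cheaper than the limit and $\beta<1/\sqrt n$, the sum $\sum_j y_j/x_j$ would have to grow faster than the iteration allows. The proof needs no Hoffman bound, no bound on the dual estimates, no ergodic averaging and no logarithmic potential. A separate short argument, which does use such a potential, recovers the known optimality of the limit for $\beta\le 2/3$.

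KEY WORDS: Linear program, affine-scaling, degeneracy, linear convergence.

## 1. Introduction

The affine-scaling algorithm was introduced by Dikin [Dik67] and found again by Barnes [Bar86] and by Vanderbei, Meketon and Freeman [VMF86], among others. Its early analyses all assumed some form of non-degeneracy (see [VaL90]). Adler and Monteiro [AdM91] removed this assumption for the continuous trajectories, and Tseng and Luo [TsL92] removed it for the algorithm itself. The main theorem of [TsL92] says that the iterates converge to a point satisfying $O(\beta/(1-\beta))$-complementary slackness, where $\beta$ is the length of the scaled step. Their proof obtains convergence from Hoffman's error bound and two subsequence arguments. It then studies weighted averages of the dual estimates, using a determinantal bound on those estimates [VaL90].

A second line of work rests on a local version of Karmarkar's potential function. It gave optimality of the limit for Euclidean steps of length $1/8$ (Tsuchiya [Tsu91]), and then for steps going up to $1/2$ (Dikin [Dik91]) and $2/3$ (Tsuchiya and Muramatsu [TsM95]) of the way to the boundary. The simplest earlier treatments known to us are those of Monteiro, Tsuchiya and Wang [MTW93] and of Saigal [Sai96]. They combine the potential with asymptotic estimates of the search direction near the limiting face, and they also prove that the dual estimates converge. Dual convergence can fail beyond $2/3$ [HaV93], and primal optimality can fail at $0.999$ [Mas97].

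In this paper we prove the theorem of Tseng and Luo in three short steps.

1. Each step has the sign pattern of a reduced cost vector. Its length is therefore at most a constant times the decrease in cost, so the iterates converge.
2. With the limit in hand, the Cauchy-Schwarz inequality gives the linear rate.
3. If a feasible $y$ were cheaper than the limit, this rate would force $\sum_j y_j/x_j$ to grow at a rate of first order in $\beta$. The identity $1/(1-v)=(1+v)/(1-v^2)$ permits only growth of second order. So the limit is optimal when $\beta<1/\sqrt n$, and the estimate for general $\beta$ follows at once.

The inequality in the first step is due to [TsL92]. Our proof of it is akin to the sign argument that Stewart [Ste89] used for scaled projections. The second step is standard: it goes back to [Bar86] in the non-degenerate case (see also [Sai96]). Reciprocals of the coordinates appear in [AdM91] and in the telescoping identity (5.4) of [TsL92]. The comparison of growth rates in the third step is, to our knowledge, new. It takes the place of both the ergodic analysis and the potential function analysis. We make no claim about the convergence of the dual estimates or of their averages.

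## 2. Algorithm Description

Let $A$ be an $m\times n$ matrix. We study the problem

$$\text{Minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge 0. \tag{P}$$

**Assumption A.** The optimal value of (P) is finite, and a feasible point $x^0>0$ is given.

After deleting redundant rows, we may take $A$ to have full row rank. We also take $c$ outside the row space of $A$, since otherwise every feasible point is optimal.

Given a feasible $x^k>0$, let $X^k=\operatorname{diag}(x^k)$ and

$$p^k=(A(X^k)^2A^T)^{-1}A(X^k)^2c,\qquad r^k=c-A^Tp^k,\qquad u^k=X^kr^k .$$

Then $u^k\neq0$ and $AX^ku^k=0$. The algorithm chooses $t_k>0$ and sets $x^{k+1}=x^k-t_kX^ku^k$. Thus $Ax^{k+1}=b$ and

$$x^{k+1}_j=x^k_j(1-v^k_j),\qquad\text{where } v^k=t_ku^k. \tag{2.1}$$

The main theorem concerns the stepsize

$$t_k=\beta/\|u^k\|, \tag{2.2}$$

where $\beta\in(0,1)$ and $\|\cdot\|$ is an $L_q$-norm, $1\le q\le\infty$. For this choice $|v^k_j|\le\beta$. We also consider the stepsizes of [Dik67] and [VMF86], which are, respectively,

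$$t_k=1/\|u^k\|_2, \tag{2.3}$$

$$t_k=\beta/\max_j u^k_j. \tag{2.4}$$

Since $c-r^k$ lies in the row space of $A$,

$$c^Th=(r^k)^Th\qquad\text{whenever } Ah=0. \tag{2.5}$$

Write $s_k=\|v^k\|_2$. Taking $h=x^k-x^{k+1}$ gives

$$c^Tx^k-c^Tx^{k+1}=t_k\|u^k\|_2^2=s_k\|u^k\|_2>0. \tag{2.6}$$

In particular, the maximum in (2.4) is positive, since otherwise every $t_k>0$ would be feasible and (P) would be unbounded. Rules (2.2) and (2.4) keep the iterates positive. Rule (2.3) reaches the boundary only if $v^k$ is a coordinate unit vector. In that case $r^k\ge0$ and $(r^k)^Tx^{k+1}=0$, so $x^{k+1}$ is optimal by (2.5) and the algorithm stops. From now on we consider only infinite sequences of positive iterates.

Under (2.2), (2.3) and (2.4) we have $s_k\ge\sigma>0$, where, respectively,

$$\sigma=\beta\min_{z\ne0}\frac{\|z\|_2}{\|z\|},\qquad \sigma=1,\qquad \sigma=\beta .$$

The first of these equals $\beta$ when $q\geq 2$. The costs decrease and are bounded below, so (2.6) shows that, for all three rules,

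$$u^k\to0. \tag{2.7}$$

Section 3 proves linear convergence, and Section 4 completes the proof of the main theorem. Section 5, which that proof does not use, enlarges the range of $\beta$ for which the limit is optimal. Section 6 notes some extensions.

## 3. Linear Convergence of the Iterates and the Costs

We first compare the length of a step with the decrease in cost.

**Lemma 1.** There is a constant $C>0$, depending only on $A$ and $c$, such that $\|x^k-x^{k+1}\|_2\le C\,c^T(x^k-x^{k+1})$ for all $k$.

*Proof:* For any vector of the form $r=c-A^Tp$, consider the closed cone

$$K(r)=\{h \mid Ah=0,\ \ \operatorname{sign}h_j\in\{0,\operatorname{sign}r_j\}\text{ for all }j\}.$$

Every nonzero $h\in K(r)$ has $c^Th=r^Th>0$. By compactness of the unit sphere, $\|h\|_2/c^Th$ is bounded on $K(r)\setminus\{0\}$. There are at most $3^n$ such cones, so one bound $C$ serves for all of them. Finally, $x^k-x^{k+1}=t_k(X^k)^2r^k$ belongs to $K(r^k)$. Q.E.D.

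**Theorem 1.** Under Assumption A, any infinite sequence of positive iterates generated by (2.1) converges to a feasible point $x^*$. With $\Delta_k=c^T(x^k-x^*)>0$,

$$\|x^k-x^*\|_2\le C\Delta_k\quad\text{for all }k, \tag{3.1}$$

$$\Delta_{k+1}\le(1-s_k/\sqrt n)\,\Delta_k\quad\text{for all large }k. \tag{3.2}$$

Hence, under (2.2), (2.3) or (2.4), the costs and the iterates converge at least linearly with ratio $1-\sigma/\sqrt n$.

*Proof:* Summing Lemma 1 gives $\|x^k-x^l\|_2\le C\,c^T(x^k-x^l)$ for $l>k$. The costs converge, so $\{x^k\}$ is a Cauchy sequence, and letting $l\to\infty$ gives (3.1).

The number $a^k_j=1-x^*_j/x^k_j$ equals $1$ if $x^*_j=0$ and tends to $0$ otherwise. So $\|a^k\|_2\le\sqrt n$ for large $k$, and then (2.5) gives

$$\Delta_k=(r^k)^T(x^k-x^*)=(u^k)^Ta^k\le\sqrt n\,\|u^k\|_2. \tag{3.3}$$

Combining this with (2.6) gives (3.2). Q.E.D.

This contains Theorems 1 and 2 and Corollary 1 of [TsL92], whose stepsize $\lambda^k$ is our $s_k/\sqrt n$.

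## 4. Optimality and Near Optimality of the Limit

As in [TsL92], a feasible $x$ and an $m$-vector $p$ satisfy *$\epsilon$-complementary slackness* ($\epsilon$-CS) if $r=c-A^Tp$ obeys

$$r_j\ge-\epsilon\ \text{ for all } j,\qquad r_j\le\epsilon\ \text{ whenever } x_j>0 .$$

By the duality theorem of linear programming, every optimal $x$ satisfies $0$-CS with some $p$.

We now come to the main theorem. Since $\beta\le\beta/(1-\beta)$, part (b) gives Theorem 3 of [TsL92]. Parts (a) and (c) give the two consequences drawn from it there.

**Theorem 2.** Let Assumption A hold and let the stepsizes be given by (2.2), with any $L_q$-norm and any $\beta\in(0,1)$. Then $\{x^k\}$ converges to a point $x^*$ with the following properties.

(a) If $\beta<1/\sqrt n$, then $x^*$ is optimal.

(b) $x^*$ satisfies $(\sqrt n\,\|c\|_\infty\,\beta)$-CS with some $p$.

(c) $c^Tx^*$ exceeds the optimal value by $O(\beta)$, with a constant depending only on $A$, $b$ and $c$.

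*Proof:* The limit exists by Theorem 1.

(a) Suppose that $y$ is feasible and $c^Ty<c^Tx^*$. Put

$$z^k_j=y_j/x^k_j\ge0,\qquad \Phi_k=\sum_j z^k_j .$$

By (2.5) and (2.7),

$$(u^k)^Tz^k=(r^k)^Ty=c^T(y-x^k)+\sum_ju^k_j\ \longrightarrow\ c^T(y-x^*)<0. \tag{4.1}$$

So $(v^k)^Tz^k<0$ for large $k$. Also $1+v_j^k>0$ and $(v^k_j)^2\le\beta s_k\le\beta^2\sqrt n<1$. Hence (2.1) gives, for large $k$,

$$\Phi_{k+1}=\sum_j\frac{z^k_j(1+v^k_j)}{1-(v^k_j)^2}\le\frac{\Phi_k+(v^k)^Tz^k}{1-\beta s_k}\le\frac{\Phi_k}{1-\beta s_k}.$$

Multiplying by (3.2), and using $\beta<1/\sqrt n$ and $s_k\ge\sigma$, we get

$$\Phi_{k+1}\Delta_{k+1}\le\frac{1-s_k/\sqrt n}{1-\beta s_k}\,\Phi_k\Delta_k\le\Big(1-\sigma\Big(\frac1{\sqrt n}-\beta\Big)\Big)\Phi_k\Delta_k .$$

Thus $\Phi_k\Delta_k\to0$. But $\|u^k\|_2\le\Delta_k/\sigma$ by (2.6), so $|(u^k)^Tz^k|\le\Phi_k\Delta_k/\sigma\to0$. This contradicts (4.1).

(b) If $\beta<1/\sqrt n$, use (a) and duality. Otherwise $\sqrt n\,\|c\|_\infty\beta\ge\|c\|_\infty$, and $p=0$ works.

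(c) If $x^*_j>0$, then $r^k_j=u^k_j/x^k_j\to0$. So any feasible $y$ with the same support as $x^*$ has $c^T(y-x^*)=(r^k)^T(y-x^*)\to0$, that is, $c^Ty=c^Tx^*$. The cost of a limit is therefore determined by its support. Over all starting points, norms and values of $\beta$, it takes at most $2^n$ values. Let $G$ be the largest excess of one of these values over the optimal value. The excess of $c^Tx^*$ is $0$ if $\beta<1/\sqrt n$, and at most $G\le\sqrt n\,G\beta$ otherwise. Q.E.D.

## 5. Enlarging the Stepsize That Gives Optimality

We now show that $1/\sqrt n$ can be replaced by $2/3$. This also recovers the explicit constants of [TsL92]. The result is due to [TsM95], and the function $\Psi_k$ below is, up to sign, the local potential of [Tsu91], [Dik91] and [TsM95].

The proof is short because we argue by contradiction. Near a non-optimal limit some reduced cost is always negative, and this makes the potential gain a fixed amount at every step. The error terms then need only tend to zero. A related idea appears in [Sai96], where primal optimality is derived from the feasibility of a dual cluster point.

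**Lemma 2.** Let $0<\rho\le2/3$ and

$$f(v)=\log\frac{1-v}{1-\rho}+\frac{v(v-\rho)}{\rho(1-\rho)} .$$

Then $f(v)\ge0$ for $v\le2/3$, and $f(v)\ge\rho$ for $v\le0$.

*Proof:* We have

$$f'(v)=\frac{(v-\rho)(2-2v-\rho)}{\rho(1-\rho)(1-v)},$$

and $2-2v-\rho\ge0$ for $v\le2/3$. So $f$ is non-increasing on $(-\infty,\rho]$ and non-decreasing on $[\rho,2/3]$. It remains to note that $f(\rho)=0$ and $f(0)=-\log(1-\rho)\ge\rho$. Q.E.D.

**Theorem 3.** Let Assumption A hold and let the stepsizes be given by (2.2) or (2.4) with $\beta\le2/3$. Then $x^*$ is optimal.

*Proof:* Under either rule, $v^k_j\le2/3$. Suppose that $x^*$ is not optimal, and let $N=\{j\mid x^*_j=0\}$. Relation (4.1) still holds, since it used only (2.5), (2.7) and $x^k\to x^*$. For $j\notin N$ we have $u^k_jz^k_j\to0$. So for each large $k$ there is some $j\in N$ with $v^k_j<0$.

By (3.1), the quantity $\Psi_k=\sum_{j\in N}\log(x^k_j/\Delta_k)$ is bounded above. Fix a large $k$, drop the superscripts, and put $\rho=1-\Delta_{k+1}/\Delta_k$. Then $\sigma/\sqrt n\le\rho<1$ by Theorem 1, and

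$$\Psi_{k+1}-\Psi_k=\sum_{j\in N}\log\frac{1-v_j}{1-\rho}.$$

It suffices to show that this is at least $\rho/2$, for then $\Psi_k\to\infty$, a contradiction.

If $\rho>2/3$, every term is non-negative, and a term with $v_j<0$ exceeds $-\log(1-\rho)\ge\rho$.

Now let $\rho\le2/3$. By (2.6) and the equalities in (3.3), $\|v\|_2^2=t_k\rho\Delta_k=\rho\,v^Ta$. Since $a_j=1$ for $j\in N$,

$$\sum_{j\in N}v_j(v_j-\rho)=\sum_{j\notin N}v_j(\rho a_j-v_j)\le\frac{\rho^2}{4}\sum_{j\notin N}a_j^2 .$$

Lemma 2 gives $\sum_{j\in N}f(v_j)\ge\rho$, and therefore

$$\Psi_{k+1}-\Psi_k\ge\rho-\frac{\rho}{4(1-\rho)}\sum_{j\notin N}a_j^2\ge\rho\Big(1-\frac34\sum_{j\notin N}a_j^2\Big).$$

This is at least $\rho/2$ for large $k$, because $a^k_j\to0$ for $j\notin N$. Q.E.D.

**Corollary 1.** Let $\mu=\min_p\|c-A^Tp\|_\infty$. Under Assumption A, with stepsizes (2.2) or (2.4) and any $\beta\in(0,1)$, the limit $x^*$ satisfies $\frac{\mu\beta}{2(1-\beta)}$-CS with some $p$.

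*Proof:* If $\beta\le2/3$, use Theorem 3 and duality. Otherwise $\frac{\mu\beta}{2(1-\beta)}\ge\mu$, and a minimizing $p$ works. Q.E.D.

The proof in [TsL92] yields the tolerance $M\beta/(1-\beta)$, where $M$ bounds every $|r^k_j|$. Since $M\ge\mu$, the tolerance in Corollary 1 is smaller. Theorem 3 also contains their Theorem 4 on network flow problems with integer data, which requires $\beta\le1/(6m\|c\|_1)\le1/6$.

## 6. Extensions

The proofs use little about the stepsize rule. Apart from $\inf_k s_k>0$, Theorem 2(a) needs only $\sup_k\|v^k\|_\infty<1/\sqrt n$, and Theorem 3 needs only $v^k_j\le2/3$ for all $j$ and $k$. So $\beta$ may vary from step to step within these limits.

Theorem 3 and Corollary 1 likewise hold for the variant of (2.4) in [TsL92] that shortens the step just enough to ensure $v^k_j\ge-\eta$, for a fixed $\eta>0$. For that rule $v^k_j\le\beta$ and $s_k\ge\min\{\beta,\eta\}$.

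Finally, the dual affine-scaling algorithm is the iteration (2.1) written in the slack variables [TsL92, Section 7]. Our results therefore apply to it when the dual problem has a finite optimal value and a strictly feasible starting point.

## References

[AdM91] Adler, I. and Monteiro, R. D. C., "Limiting behavior of the affine scaling continuous trajectories for linear programming problems," Math. Prog. 50 (1991), 29-51.

[Bar86] Barnes, E. R., "A variation on Karmarkar's algorithm for solving linear programming problems," Math. Prog. 36 (1986), 174-182.

[Dik67] Dikin, I. I., "Iterative solution of problems of linear and quadratic programming," Soviet Math. Dokl. 8 (1967), 674-675.

[Dik91] Dikin, I. I., "The convergence of dual variables," Technical Report, Siberian Energy Institute, Irkutsk (1991).

[HaV93] Hall, L. A. and Vanderbei, R. J., "Two-thirds is sharp for affine scaling," Oper. Res. Letters 13 (1993), 197-201.

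[Mas97] Mascarenhas, W. F., "The affine scaling algorithm fails for stepsize 0.999," SIAM J. Optim. 7 (1997), 34-46.

[MTW93] Monteiro, R. D. C., Tsuchiya, T. and Wang, Y., "A simplified global convergence proof of the affine scaling algorithm," Ann. Oper. Res. 46/47 (1993), 443-482.

[Sai96] Saigal, R., "A simple proof of a primal affine scaling method," Ann. Oper. Res. 62 (1996), 303-324.

[Ste89] Stewart, G. W., "On scaled projections and pseudoinverses," Linear Algebra Appl. 112 (1989), 189-193.

[TsL92] Tseng, P. and Luo, Z.-Q., "On the convergence of the affine-scaling algorithm," Math. Prog. 56 (1992), 301-319. Numbered references are to the preprint, Report LIDS-P-1920, Massachusetts Institute of Technology (October 1989).

[Tsu91] Tsuchiya, T., "Global convergence of the affine scaling methods for degenerate linear programming problems," Math. Prog. 52 (1991), 377-404.

[TsM95] Tsuchiya, T. and Muramatsu, M., "Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems," SIAM J. Optim. 5 (1995), 525-551.

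[VaL90] Vanderbei, R. J. and Lagarias, J. C., "I. I. Dikin's convergence result for the affine-scaling algorithm," Contemp. Math. 114 (1990), 109-119.

[VMF86] Vanderbei, R. J., Meketon, M. S. and Freedman, B. A., "A modification of Karmarkar's linear programming algorithm," Algorithmica 1 (1986), 395-407. (The third author's name appears as Freeman in the preprint of [TsL92].)
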